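# Top-Two Thompson Sampling Leaks as Fast as It Learns, Unless Its Variance Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou, Avella Medina and Cummings showed that Gaussian Thompson sampling is differentially private without modification, and that pre-pulls and extra sampling variance improve their guarantee interchangeably. We ask what remains of this when the algorithm *resamples*, as top-two Thompson sampling does. We first show that it is $O(\sqrt T)$-Gaussian differentially private over $T$ rounds, although it draws exponentially many samples. With three or more arms this order is tight, and it is attained on every stochastic instance with a unique best arm. On all but a few arms, an observer who knows the other rewards learns a given reward at nearly the exponential rate at which the algorithm learns the best arm. We then determine the effect of the two modifications. No sublinear number of pre-pulls changes the order of the loss. With variance multipliers $c_t$, the loss is of order $\sum_{t\le T}c_t^{-2}$, while the learning rate is unchanged as long as $c_t=o(t)$. This yields a best-arm identification algorithm that meets any fixed Gaussian privacy budget at all horizons, uses no noise besides its posterior samples, and keeps the non-private leading constant in its sample complexity.

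## 1 Introduction

Top-two Thompson sampling (TTTS) is the standard adaptation of Thompson sampling to experiments whose goal is to find the best arm. It was introduced by Russo [R20] and has since grown into a large family of methods [SHM+20, JDB+22]. In each round it draws from the posterior to obtain a *leader*, redraws until a different arm wins to obtain a *challenger*, and plays one of the two.

Ou, Avella Medina and Cummings [OAC24] observed that one draw from a Gaussian posterior is a Gaussian mechanism. Hence ordinary Thompson sampling with $b$ pre-pulls per arm and variance multiplier $c$ satisfies $\sqrt{T/(c(b+1))}$-Gaussian differential privacy (GDP). This argument pays for every draw. In round $t$, TTTS makes an unbounded number of draws, typically exponential in $t$. Does the privacy of posterior sampling survive resampling? If so, do $b$ and $c$ still play the same role?

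We first show that unmodified TTTS is $\sqrt{37T}$-GDP for any number of arms. With at least three arms the order cannot be improved, because the effect of one reward on the challenger does not fade as data accumulate. On most arms, the privacy loss of a single reward is comparable to the logarithm of the posterior odds in favor of the best arm.

We then show that resampling separates the two modifications. Pre-pulls no longer affect the order of the loss, whereas variance reduces it quadratically. The loss stays bounded for all time exactly when $\sum_t c_t^{-2}<\infty$, and the limiting allocation of pulls is unchanged when $c_t=o(t)$. Thus $c_t=t^\gamma$ achieves both for $1/2<\gamma<1$.

Finally, averages of the algorithm's own samples are accurate enough to decide when to stop, so stopping and recommending cost no further privacy. An appendix isolates the role of geometry: resampling a Gaussian mechanism into a set becomes more private with more data if and only if the set is convex.

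### 1.1 Related Work

The closest work is [OAC24], from which we take the two modifications and the method of composing per-round GDP bounds. Tossou and Dimitrakakis [TD18] had earlier stated an $O(\log^2T)$ privacy loss for Gaussian Thompson sampling, with a proof sketch. Hu et al. [HHZ+25] improve the trade-off of [OAC24] by capping the number of draws. Intrinsic privacy has also been shown for Gaussian process sampling [M26] and randomized value iteration [LGBT26]. We know of no such analysis of TTTS.

Conditioning a private mechanism on an event is studied in [LT19, PS22]. Those bounds either require pure differential privacy or deteriorate as the acceptance probability falls. Lebensold et al. [LPB24] prove pure privacy for the Gaussian argmax of bounded queries with a common noise level. Gopi et al. [GLL22] cover Gaussians restricted to convex sets. For bounded log-likelihoods, tempering a posterior by $1/c$ gives $O(1/c)$-differential privacy per draw [WFS15, DNZ+17]. Our upper bound recovers this scaling for unbounded, heterogeneous Gaussians, independently of the number of arms. Our lower bounds show that TTTS does no better, however much data it holds.

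Our allocation proof adapts Russo's argument that over-sampled arms are rarely played [R20]. Li et al. [LJJ24] obtain optimal rates from an inflated, conditioned posterior inside a different, non-private algorithm. Existing private top-two algorithms [AJAB23, JA25] add Laplace noise. They satisfy pure differential privacy, a stronger notion that can increase the leading term of the sample complexity. The fixed-budget problem is treated in [CBWT26]. Our square-summability criterion is analogous to Kakutani's dichotomy [K48].

## 2 Model and Preliminaries

There are $N\ge2$ arms. User $s$ holds a vector $X_s\in[0,1]^N$, and if the $s$-th pull is of arm $i$, the algorithm receives $X_{s,i}$. In a *stochastic instance* the vectors are i.i.d., with means $\mu_1>\max_{j\ne1}\mu_j$ and gaps $\Delta_j=\mu_1-\mu_j$. The rewards received from the different arms then form independent i.i.d. sequences. We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Logarithms are natural.

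### 2.1 Top-Two Thompson Sampling

Let $n_i$ be the number of pulls of arm $i$ and $S_i$ the sum of its rewards. Put $m_i=n_i+1$ and $\hat\mu_i=S_i/m_i\in[0,1]$. As in [OAC24], the posterior of arm $i$ is $\mathcal N(\hat\mu_i,1/m_i)$.

> **Algorithm 1: TTTS with pre-pulls and variance multipliers**
>
> **Input:** $\beta\in(0,1)$, integers $b_t\ge0$, multipliers $c_t\ge1$. For rounds $t=1,2,\dots$:
>
> 1. In index order, pull each arm with $n_i<b_t$ until $n_i=b_t$.
> 2. Draw independent $\theta_{i,t}\sim\mathcal N(\hat\mu_i,c_t/m_i)$. The leader is $I_t=\arg\max_i\theta_{i,t}$.
> 3. Draw fresh vectors from the same law until the argmax is not $I_t$. This argmax is the challenger $J_t$.
> 4. Pull $a_t=I_t$ with probability $\beta$, and $a_t=J_t$ otherwise.
>
> **Output:** the sequence of arms pulled.

Unmodified TTTS has $b_t=0$ and $c_t=1$. A schedule is *admissible* if $b_t$ and $c_t$ are nondecreasing, $b_t=o(t)$, and $c_t/t$ decreases to $0$. All constant schedules are admissible. We set
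$$V_T=\sum_{t\le T}c_t^{-2}.$$

A subscript $t$ refers to the state at line 2 of round $t$, and $\mathcal F_t$ is the history at that point. Let $p_{j,t}=\Pr(I_t=j\mid\mathcal F_t)$ and $\pi_{j,t}=\Pr(a_t=j\mid\mathcal F_t)$. Then
$$\pi_j=\beta p_j+(1-\beta)\sum_{i\ne j}\frac{p_ip_j}{1-p_i}.\tag{1}$$

Learning is measured by $\alpha_t$, the probability under the uninflated posterior that arm 1 is not the best. Let
$$f_j(w)=\frac{\Delta_j^2}{2}\cdot\frac{\beta w}{\beta+w}.$$
These functions increase continuously from $0$. So there are unique $w_2,\dots,w_N>0$ with sum $1-\beta$ at which all $f_j(w_j)$ share a common value $\Gamma$. Put $w_1=\beta$. This is Russo's allocation, and $\Gamma$ is the best exponential decay rate of $\alpha_t$ among allocations that give arm 1 the share $\beta$.

For $j\ne1$ define
$$y_j=\frac{\beta\mu_1+w_j\mu_j}{\beta+w_j},\qquad x_j=y_j-\mu_j,\qquad g_{kj}=(y_j-\mu_k)\,\mathbf 1\{k\in\{1,j\}\},\qquad q_j^*=\frac{w_j}{1-\beta}.$$
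Then $0<x_j\le\Delta_j$, and substitution gives
$$\Gamma=\frac{\beta g_{1j}^2}{2}+\frac{w_jx_j^2}{2},\qquad \frac{w_jx_j^2}{2}=\frac{\beta\,\Gamma}{\beta+w_j},\qquad g_{1j}=-\frac{2\Gamma}{\beta\Delta_j}.\tag{2}$$

### 2.2 Differential Privacy

Two tables $(X_s)$ are *neighbors* if they differ in one user's vector, as in [AJAB23, HHZ+25]. The reward streams of [OAC24] are tables with constant rows, so our upper bounds cover them as well. Let $P,P'$ be the output laws on two neighbors.

**Definition 1.** An algorithm is $(\varepsilon,\delta)$-DP if $P(B)\le e^\varepsilon P'(B)+\delta$ for all neighbors and all events $B$. It is $\eta$-GDP if $P(B)\le\Phi(\Phi^{-1}(P'(B))+\eta)$ for all neighbors and all events $B$.

We write $\varepsilon_T(\delta)$ for the least $\varepsilon\ge0$ such that $T$ rounds of Algorithm 1 are $(\varepsilon,\delta)$-DP.

**Lemma 1 ([DRS22]).** Adding $\mathcal N(0,\sigma^2)$ noise to a statistic of sensitivity $s$ is $(s/\sigma)$-GDP. The adaptive composition of $\eta_t$-GDP mechanisms is $(\sum_t\eta_t^2)^{1/2}$-GDP. An $\eta$-GDP mechanism is $(\eta^2/2+\eta\sqrt{2\log(1/\delta)},\delta)$-DP, and its Rényi divergence of order 2 is at most $\eta^2$.

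We also track the loss realized on a stochastic instance. Fix an arm $k$ and an index $n$, and let $r$ be the $n$-th reward received from arm $k$. Let $r+h\in[0,1]$ be an alternative value, where $h$ may depend on $r$. Let $\pi'_t$ be computed from the same history with $r$ replaced by $r+h$. The *realized privacy loss* of this reward is
$$\Lambda_T=\sum_{t\le T}\log\frac{\pi_{a_t,t}}{\pi'_{a_t,t}}.$$
An observer who sees the arms and knows the other rewards multiplies the prior odds of $r$ against $r+h$ by $e^{\Lambda_T}$.

## 3 Top-Two Thompson Sampling is DP, with Linear Loss

**Theorem 1.** Unmodified TTTS is $\sqrt{37T}$-GDP. For every $\delta\in(0,1)$, it has $\varepsilon_T(\delta)=\Theta(T)$ if $N\ge3$, and $\varepsilon_T(\delta)=O(\log T)$ if $N=2$.

The first two claims are special cases of Theorems 3 and 5 below. The two-armed case is proved in Appendix C.4. The upper bound treats the whole resampling loop as one mechanism.

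**Lemma 2.** Fix the counts, the multiplier $c$ and the leader. With respect to changing one sum $S_k$ by at most 1, the challenger is $\left(\frac1c+\frac5{\sqrt{c\,m_k}}\right)$-GDP.

The proof is in Appendix A.1. Changing $S_k$ tilts the law of the accepted draw exponentially in its $k$-th coordinate. However unlikely acceptance is, that coordinate stays in $[0,1]$ up to a Gaussian overshoot.

The term $1/c$ does not shrink with $m_k$, and it cannot be removed. A suboptimal arm $k$ beats the leader with probability about $e^{-\Gamma t/c}$. One extra unit of reward multiplies this probability by about $e^{x_k/c}$, however large $t$ is. Resampling makes these tiny probabilities visible, because the challenger is chosen in proportion to them. The next theorem quantifies the result.

**Theorem 2.** Run unmodified TTTS on a stochastic instance with $N\ge3$. On each arm $k\ne1$ single out one reward, with shift $h_k$ and realized loss $\Lambda_{k,T}$. Let $\rho_k=w_k(e^{h_kx_k}-1-h_kx_k)$. Almost surely, $\log(1/\alpha_T)/T\to\Gamma$ and
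$$\limsup_{T\to\infty}\ \sum_{k\ne1}\left|\frac{\Lambda_{k,T}}T-\rho_k\right|\le5\Gamma.$$

The proof is in Appendix C.3. The error bound is for all arms together and does not grow with $N$.

For example, take Bernoulli rewards, $h_k=\pm1$, and the usual $\beta=1/2$. By (2) and the inequality $e^u-1-u\ge\frac{u^2}2(1-|u|/3)$, we have $\rho_k\ge\Gamma(1-\Delta_k/3-2w_k)$. Hence
$$\limsup_{T\to\infty}\ \sum_{k\ne1}\left(1-\frac{\Delta_k}3-\frac{\Lambda_{k,T}}{\log(1/\alpha_T)}\right)_+\le6.$$
With many arms and small gaps, the observer's evidence about one participant therefore grows essentially as fast as the experimenter's evidence about the best arm. For small $N$, Theorem 4 still gives linear loss on every suboptimal arm.

## 4 Improving the Privacy-Accuracy Trade-off

We now vary $b_t$ and $c_t$, first analyzing privacy and then identification.

### 4.1 Privacy Guarantees

**Theorem 3.** For any schedule, $T$ rounds of Algorithm 1 are $\eta$-GDP with
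$$\eta^2=\sum_{t\le T}\frac{37}{c_t\min\{c_t,\,b_t+1\}}.$$
This holds even if the vectors $\theta_t$ from line 2 and the challengers $J_t$ are also published.

The proof is in Appendix A.2. Where the bound of [OAC24] has $b+1$, this one has $\min\{c,b+1\}$. The next theorem shows that the change is necessary. Let
$$v_k=(1-\beta)\operatorname{Var}_{j\sim q^*}(g_{kj}).$$
For $N\ge3$ and $k\ne1$ we have $v_k=w_k(1-q_k^*)x_k^2>0$. By (2), $v_1>0$ unless all gaps are equal.

**Theorem 4.** Fix a stochastic instance with $N\ge3$. There is $\kappa>0$, depending only on $\beta$ and the means, with the following property. For every admissible schedule with $V_T\to\infty$, the realized loss of any reward of arm $k$ satisfies, almost surely,
$$\kappa h^2v_k\le\liminf_{T\to\infty}\frac{\Lambda_T}{V_T}\le\limsup_{T\to\infty}\frac{\Lambda_T}{V_T}\le\frac{h^2}8.$$
If moreover $c_t\to\infty$, then $\Lambda_T/V_T\to h^2v_k/2$ almost surely.

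The proof is in Appendix C.2. Convergence of the allocation is not enough, since the challenger could be nearly deterministic for long stretches and reveal little. A Lyapunov argument shows that it remains random in a positive fraction of rounds. Together with Theorem 3, this identifies the schedules that are private for all time.

**Theorem 5.** Let $N\ge3$ and $\delta\in(0,1)$, and let the schedule be admissible. Then $\sup_T\varepsilon_T(\delta)<\infty$ if and only if $\sum_tc_t^{-2}<\infty$. If the sum diverges, then
$$(\kappa-o(1))\,V_T\le\varepsilon_T(\delta)\le(37/2+o(1))\,V_T,$$
where $\kappa>0$ depends only on $N$ and $\beta$.

The proof is in Appendix C.4. The pre-pulls appear in neither the criterion nor the constants.

### 4.2 Identification Guarantees

In the regret bound of [OAC24], the multiplier $c$ scales the leading term. For identification, the leading term is unaffected.

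**Theorem 6.** On every stochastic instance and for every admissible schedule, almost surely $m_{k,t}/t\to w_k$ for all $k$, and $\log(1/\alpha_t)/t\to\Gamma$.

The proof is in Appendix B.1.

**Remark 1.** The condition $c_t=o(t)$ cannot be dropped when $N\ge3$. If $c_t\ge\gamma t$ for some $\gamma>0$, then inequality (4) below gives every arm a share bounded away from zero, uniformly over instances. But $w_3\to0$ when $\Delta_2\to0$ with $\Delta_3$ fixed.

It remains to stop privately. Given a privacy budget $\eta>0$ and an error level $\alpha\in(0,1)$, set
$$c_t=\lambda t^{2/3},\qquad b_t=\lfloor c_t\rfloor,\qquad\lambda=\max\{1,13/\eta\}.$$
Window $\ell$ consists of the rounds in $((\ell-1)^4,\ell^4]$ and has length $L_\ell\ge\ell^3$. For this window, define:

- $\tilde\mu_i$, the average of the draws $\theta_{i,t}$ from line 2;
- $u_{ij}=1/m_i+1/m_j$, evaluated in its first round;
- $\mathcal L=\log(6N\ell^2\max_im_i^4/\alpha)$, evaluated in its last round.

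At the end of the window, stop and recommend $i$ if
$$\tilde\mu_i-\tilde\mu_j>u_{ij}+\sqrt{u_{ij}\mathcal L/2}\,\Big(1+2\sqrt{c_{\ell^4}/L_\ell}\Big)\quad\text{for all }j\ne i.\tag{3}$$

**Theorem 7.** The arms pulled, the stopping time and the recommendation are jointly $\eta$-GDP. On every stochastic instance, the recommendation is wrong with probability at most $\alpha$, and the total number of pulls $\tau$ satisfies
$$\limsup_{\alpha\to0}\frac{\mathbb E\,\tau}{\log(1/\alpha)}\le\frac1{4\Gamma}.$$

The proof is in Appendix B.2. The constant does not depend on $\eta$. It is the constant of non-private TTTS for Gaussian rewards [SHM+20] at variance $1/4$, which is the sub-Gaussian variance bound for rewards in $[0,1]$.

## 5 Conclusion

The intrinsic privacy of Thompson sampling survives resampling, but the loss per round no longer vanishes as data accumulate. For TTTS with at least three arms, the total loss is governed by $\sum_tc_t^{-2}$. Square-summable, sublinear variance schedules give privacy at all horizons without changing the learning rate.

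The GDP bounds and the error probability in Theorem 7 are non-asymptotic. The lower bounds and the sample complexity are asymptotic, and we have not determined how the lower-order terms depend on $\eta$ and the gaps.

## References

- [AJAB23] A. Azize, M. Jourdan, A. Al Marjani, D. Basu. On the complexity of differentially private best-arm identification with fixed confidence. NeurIPS, 2023.
- [B78] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
- [CBWT26] K. Chen, J. Bian, Y. Wu, V. Y. F. Tan. Asymptotically optimal best arm identification with fixed-budget under differential privacy. arXiv:2610.04600.
- [DNZ+17] C. Dimitrakakis, B. Nelson, Z. Zhang, A. Mitrokotsa, B. Rubinstein. Differential privacy for Bayesian inference through posterior sampling. JMLR, 2017.
- [DRS22] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.
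- [GLL22] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.
- [HHZ+25] B. Hu, Z. Huang, T. H. Zhang, M. Lécuyer, N. Hegde. Connecting Thompson sampling and UCB: towards more efficient trade-offs between privacy and regret. ICML, 2025.
- [JA25] M. Jourdan, A. Azize. Optimal best arm identification under differential privacy. NeurIPS, 2025.
- [JDB+22] M. Jourdan, R. Degenne, D. Baudry, R. de Heide, E. Kaufmann. Top two algorithms revisited. NeurIPS, 2022.
- [K48] S. Kakutani. On equivalence of infinite product measures. Annals of Mathematics, 1948.
- [LGBT26] H. Lu, P. Gajane, S. Bai, M. S. Talebi. Randomized least squares value iteration itself is joint differentially private. arXiv:2606.01952.
- [LJJ24] Z. Li, K. Jamieson, L. Jain. Optimal exploration is no harder than Thompson sampling. AISTATS, 2024.
- [LPB24] J. Lebensold, D. Precup, B. Balle. On the privacy of selection mechanisms with Gaussian noise. AISTATS, 2024.
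- [LT19] J. Liu, K. Talwar. Private selection from private candidates. STOC, 2019.
- [M26] T. Maciazek. Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995.
- [OAC24] T. Ou, M. Avella Medina, R. Cummings. Thompson sampling itself is differentially private. arXiv:2407.14879.
- [PS22] N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR, 2022.
- [R20] D. Russo. Simple Bayesian algorithms for best-arm identification. Operations Research, 2020.
- [SHM+20] X. Shang, R. de Heide, P. Ménard, E. Kaufmann, M. Valko. Fixed-confidence guarantees for Bayesian best-arm identification. AISTATS, 2020.
- [TD18] A. Tossou, C. Dimitrakakis. On the differential privacy of Thompson sampling with Gaussian prior. arXiv:1806.09192.
- [WFS15] Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.

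## A Omitted Privacy Proofs

### A.1 Proof of Lemma 2

Let $i$ be the leader and $s=\sqrt{c/m_k}$. Let $Q$ be the law of $\theta$ conditioned on $\arg\max\theta\ne i$. We prove the guarantee for the whole accepted vector, of which the challenger is a function.

**Tails.** Let $\omega(x)=\Pr(\arg\max\theta\ne i\mid\theta_k=x)$. Suppose first that $k\ne i$. Then $\omega$ is nondecreasing, so conditioning makes $\theta_k$ stochastically larger. Since $\hat\mu_k\ge0$,
$$Q(\theta_k<-x)\le\bar\Phi(x/s)\qquad(x\ge0).$$
Also $\omega\ge1/2$ on $[1,\infty)$, since $\hat\mu_i\le1$. With $z=(1-\hat\mu_k)/s\ge0$, log-concavity of $\bar\Phi$ gives
$$Q(\theta_k>1+x)\le\frac{2\bar\Phi(z+x/s)}{\bar\Phi(z)}\le4\bar\Phi(x/s).$$
If $k=i$, then $\omega$ is nonincreasing and at least $1/2$ on $(-\infty,0]$. The same bounds then hold with the two tails exchanged.

**Covariances.** Let $\mathcal U(p)=\varphi(\Phi^{-1}(p))$. We claim that every event $B$ with $Q(B)=p$ satisfies
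$$|\operatorname{Cov}_Q(\theta_k,\mathbf 1_B)|\le(1+5s)\,\mathcal U(p).$$
By taking complements, assume $p\le1/2$. Write $\theta_k=Y+W_+-W_-$, where $W_+=(\theta_k-1)_+$, $W_-=(-\theta_k)_+$ and $Y\in[0,1]$.

First, $|\operatorname{Cov}(Y,\mathbf 1_B)|\le p(1-p)\le\mathcal U(p)$. The last inequality holds because both sides vanish at $0$ and $1$, and $\mathcal U''=-1/\mathcal U\le-2$.

Next, suppose $W\ge0$ and $Q(W>x)\le A\bar\Phi(x/s)$ for $x\ge0$, where $A\ge1$. Both $\mathbb E[W\mathbf 1_B]$ and $p\,\mathbb EW$ lie between $0$ and the integral of the upper quantile function of $W$ over $(0,p)$. Therefore
$$|\operatorname{Cov}(W,\mathbf 1_B)|\le\int_0^ps\,\bar\Phi^{-1}(u/A)\,du=sA\,\mathcal U(p/A)\le sA\,\mathcal U(p).$$
Applying this to the two overshoots, with $A=1$ and $A=4$, proves the claim.

**Interpolation.** The density of $Q$ is proportional to $e^{\theta_kS_k/c}$ times a factor free of $S_k$. Hence $\partial Q(B)/\partial S_k=\operatorname{Cov}_Q(\theta_k,\mathbf 1_B)/c$, and when $0<Q(B)<1$,
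$$\left|\frac{\partial}{\partial S_k}\Phi^{-1}(Q(B))\right|\le\frac{1+5s}c.$$
Null events do not depend on $S_k$, and $\hat\mu_k$ stays in $[0,1]$ between the two values of $S_k$. Integrating over an interval of length at most 1 proves the lemma. ∎

### A.2 Proof of Theorem 3

Given the earlier outputs, two neighboring tables produce the same counts. Their sums differ in at most one coordinate $k$, by at most 1. Line 1 is determined by the earlier outputs and ensures $m_k\ge b_t+1$.

Put $u=(c_t\min\{c_t,b_t+1\})^{-1/2}$. As in [OAC24], line 2 is a Gaussian mechanism with GDP parameter $(c_tm_k)^{-1/2}\le u$. Given its output, line 3 is $6u$-GDP by Lemma 2. Line 4 is post-processing. By Lemma 1, each round adds $u^2+36u^2$ to $\eta^2$. ∎

## B Omitted Identification Proofs

For $j\ne1$ define
$$C_j=\frac{(\hat\mu_1-\hat\mu_j)^2}{2(1/m_1+1/m_j)}=\min_y\left\{\frac{m_1}2(\hat\mu_1-y)^2+\frac{m_j}2(\hat\mu_j-y)^2\right\}.$$
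When $\hat\mu_1\ge\hat\mu_j$, a draw with multiplier $c$ has $\Pr(\theta_j>\theta_1)=\bar\Phi(\sqrt{2C_j/c})$.

### B.1 Proof of Theorem 6

**Lemma 3.** For an admissible schedule and any $A\ge1$, there are $\kappa>0$ and $t_0$ such that $\Pr(m_{k,t}\le Ac_t)\le e^{-\kappa t}$ for every table, every arm $k$ and all $t\ge t_0$.

*Proof.* Arm $k$ leads if $\theta_k>1$ and all other draws are below 1. Thus
$$\pi_{k,s}\ge\beta\,2^{1-N}\,\bar\Phi\big(\sqrt{m_{k,s}/c_s}\big).\tag{4}$$
If $m_{k,t}\le Ac_t$, then $m_{k,s}\le2Ac_s$ for all $s\in[t/2,t)$, because $c_s/s$ is nonincreasing. On this event $\sum_{s<t}\pi_{k,s}$ is at least a fixed multiple of $t$, while arm $k$ has at most $Ac_t=o(t)$ pulls. Azuma's inequality completes the proof. ∎

**Lemma 4.** Fix a stochastic instance, an admissible schedule and $\nu>0$. There is an almost surely finite round after which $|m_{k,t}/t-w_k|\le\nu$ and $|\hat\mu_{k,t}-\mu_k|\le\nu$ for all $k$. If $c_t\ge t^{2/3}$, this round can be chosen with finite mean.

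*Proof.* For $\gamma\in(0,1)$, call round $t$ *typical* if, for all $k$,
$$m_{k,t}\ge c_t/\gamma,\qquad|\hat\mu_{k,t}-\mu_k|\le\gamma,\qquad\Big|m_{k,t}-\sum_{s<t}\pi_{k,s}\Big|\le\gamma t.$$
Let $\sigma\ge1$ be the first round from which all rounds are typical. Line 1 accounts for at most $b_t=o(t)$ pulls of each arm. So $\sigma<\infty$ almost surely, by Lemma 3, the strong law and Azuma's inequality.

If $c_t\ge t^{2/3}$, replace the strong law by Hoeffding's inequality, summed over counts above $t^{2/3}$. Round $t$ is then atypical with probability $O(e^{-\kappa t^{2/3}})$, so $\mathbb E\sigma<\infty$.

In the rest of this proof, $o(1)$ denotes a quantity with a deterministic bound that vanishes as $\gamma\to0$. For $t\ge\sigma$ the sampling variances are at most $\gamma$, so $p_1=1-o(1)$ and $\pi_1=\beta+o(1)$. For $t\ge\sigma/\gamma$ it follows that
$$\frac{m_1}t=\beta+o(1),\qquad\sum_{l\ne1}\frac{m_l}t=1-\beta+o(1),\qquad\frac{C_j}t=f_j\Big(\frac{m_j}t\Big)+o(1),\qquad\frac{c_t}t\le2\gamma.$$

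Suppose $m_j/t\ge w_j+\nu$ in such a round, for some $j\ne1$. Then some $l\ne1$ has $m_l/t\le w_l$, so
$$C_j-C_l\ge\big(f_j(w_j+\nu)-\Gamma-o(1)\big)\,t.$$
Since $e^{z^2/2}\bar\Phi(z)$ is decreasing,
$$\pi_j\le1-p_1+\frac{p_j}{1-p_1}\le o(1)+\frac{\bar\Phi(\sqrt{2C_j/c_t})}{\bar\Phi(\sqrt{2C_l/c_t})}\le o(1)+e^{-(C_j-C_l)/c_t}=o(1).$$

Now let $t\ge\sigma/\gamma^2$. Let $s$ be the last round in $[\gamma t,t]$ with $m_{j,s}<(w_j+\nu)s$, or $s=\lceil\gamma t\rceil$ if there is none. Typicality and the last display give
$$m_{j,t}\le m_{j,s}+1+o(1)\,t\le(w_j+\nu+o(1))\,t.$$
The shares sum to $1+o(1)$, so each is within $N\nu+o(1)$ of its target. Rescaling $\nu$ and taking $\gamma$ small proves the lemma. ∎

Lemma 4 gives $m_{k,t}/t\to w_k$ and $C_{j,t}/t\to\Gamma$. Eventually $\alpha_t$ lies between $\max_j\bar\Phi(\sqrt{2C_j})$ and $N$ times this quantity. This proves Theorem 6. ∎

### B.2 Proof of Theorem 7

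For the analysis, let the algorithm continue past the stopping time.

**Privacy.** We have $b_t+1\ge c_t$ and $\sum_tt^{-4/3}\le4$. By Theorem 3, the arms and the vectors $\theta_t$ are $\sqrt{148}/\lambda$-GDP at every horizon, and $\sqrt{148}/\lambda\le\eta$. The bound extends to the infinite sequence, since any event can be approximated under $P+P'$ by finite-horizon events. Rule (3) is a function of this sequence.

**Correctness.** Fix $i\ne1$ and deterministic counts $m_i,m_1$, and let $u=1/m_i+1/m_1$. The difference $\hat\mu_i-\hat\mu_1$ at these counts has mean at most $u$. By Hoeffding's inequality, it exceeds
$$u+\sqrt{\tfrac u2\log(6Nm_i^2m_1^2/\alpha)}$$
with probability at most $\alpha/(6Nm_i^2m_1^2)$. These probabilities sum to less than $\alpha/2$.

Next consider the average of $(\theta_{i,t}-\hat\mu_{i,t})-(\theta_{1,t}-\hat\mu_{1,t})$ over window $\ell$. Each term is conditionally a centered Gaussian with variance at most $c_{\ell^4}u_{i1}$. The average therefore exceeds
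$$\sqrt{2c_{\ell^4}u_{i1}\log(6N\ell^2/\alpha)/L_\ell}$$
with probability at most $\alpha/(6N\ell^2)$. These probabilities also sum to less than $\alpha/2$. Counts only grow during a window, so outside all these events (3) fails for every $i\ne1$ with $j=1$.

**Sample size.** Fix $\nu>0$. Since $c_t/m_{k,t}\le1$, the window average of $\theta_{k,t}-\hat\mu_{k,t}$ exceeds $\nu$ in absolute value with probability at most $2e^{-\nu^2\ell^3/2}$. Together with Lemma 4, this gives a round $\sigma$ of finite mean, not depending on $\alpha$, with the following property. In all windows starting after $\sigma$, we have $|m_{k,t}/t-w_k|\le\nu$ and $|\tilde\mu_k-\mu_k|\le2\nu$.

For such a window ending at $t=\ell^4$,
$$u_{1j}=(1+O(\nu)+O(1/\ell))\frac{\Delta_j^2}{2\Gamma t},\qquad\mathcal L\le\log\frac1\alpha+O(\log t),\qquad\frac{c_t}{L_\ell}\le\lambda\ell^{-1/3}.$$
Thus (3) holds for $i=1$ once $t\ge(1+O(\nu)+o(1))\log(1/\alpha)/(4\Gamma)$, where $o(1)$ is deterministic and vanishes as $\alpha\to0$.

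The first window starting after $\sigma$ ends by round $81\sigma$, and the ratio of consecutive window endpoints tends to 1. So the algorithm stops by round
$$81\sigma+(1+O(\nu)+o(1))\frac{\log(1/\alpha)}{4\Gamma}.$$
The first $t$ rounds use at most $t+N\lambda t^{2/3}$ pulls. Take expectations, let $\alpha\to0$, and then let $\nu\to0$. ∎

## C Omitted Leakage Proofs

In C.1–C.3, we fix a stochastic instance with $N\ge3$ and an admissible schedule. We work on the almost sure event that $m_{k,t}/t\to w_k$ and $\hat\mu_{k,t}\to\mu_k$. On this event line 1 is eventually inactive. Asymptotic notation refers to $t\to\infty$, and we often omit the subscript $t$. Put
$$q_j=\frac{e^{-C_j/c}}{\sum_{l\ne1}e^{-C_l/c}}\qquad(j\ne1).$$

We use the martingale strong law in the following form. If a square-integrable martingale has predictable quadratic variation $O(A_T)$ almost surely, and $A_T\to\infty$, then the martingale is $o(A_T)$ almost surely.

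### C.1 A Single Round

**Lemma 5.** We have $\pi_1=\beta+o(1)$, and $\pi_j=(1-\beta)q_j+o(1)$ for $j\ne1$. For a reward of arm $k$ with shift $h$,
$$\mathrm{KL}(\pi_t\|\pi_t')=(1-\beta)\Big[\log\sum_jq_je^{hg_{kj}/c}-\sum_jq_j\frac{hg_{kj}}c\Big]+o(c^{-2}).\tag{5}$$
If $V_T\to\infty$, then $\Lambda_T=\sum_{t\le T}\mathrm{KL}(\pi_t\|\pi'_t)+o(V_T)$.

*Proof.* Fix $j\ne1$ and condition a draw on $\theta_j>\theta_1$. Before conditioning, $\theta_j-\theta_1$ is Gaussian with eventually negative mean and vanishing variance. After conditioning it is stochastically dominated by a half-normal variable of the same scale, so it tends to $0$ in $L^2$.

The average $(m_1\theta_1+m_j\theta_j)/(m_1+m_j)$ and the remaining coordinates are independent of $\theta_j-\theta_1$. Hence, conditionally and in $L^2$, we have $\theta_1,\theta_j\to y_j$, and $\theta_l\to\mu_l$ for $l\notin\{1,j\}$.

For these $l$ we have $\mu_l<y_j$. Otherwise $\Delta_l\le|g_{1j}|$, and (2) gives the contradiction
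$$\Gamma=f_l(w_l)<\beta\Delta_l^2/2\le\beta g_{1j}^2/2<\Gamma.$$
So $j$ is the argmax with conditional probability tending to 1, and $p_j\sim\bar\Phi(\sqrt{2C_j/c})$. All $C_j/t$ tend to $\Gamma$ and $t/c\to\infty$, so Mills' ratio gives
$$\tilde q_j:=\frac{p_j}{1-p_1}\sim q_j.$$
With (1) and $p_1\to1$, this proves the first claim.

Write $\partial=c\,\partial/\partial S_k$. Differentiating the Gaussian density and using the conditional limits above,
$$\partial\log p_j=\mathbb E[\theta_k\mid\arg\max\theta=j]-\hat\mu_k=g_{kj}+o(1)\quad(j\ne1),\qquad\partial\log p_1=o(1).$$
These estimates use only the limits of $m_i/t$ and $\hat\mu_i$. They are therefore uniform over changes of $S_k$ by at most 1.

Each $\partial\log(1-p_i)$ is a weighted average of the $\partial\log p_j$ with $j\ne i$. So every term in (1) has a bounded logarithmic derivative. The term $\beta p_1$ makes up a fraction $1-o(1)$ of $\pi_1$. For $j\ne1$, the term with $i=1$ makes up a fraction $1-o(1)$ of $\pi_j$. Thus
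$$\partial\log\pi_1=o(1),\qquad\partial\log\pi_j=\partial\log\tilde q_j+o(1).$$
Let $z_j=\log(\pi_j/\pi'_j)$. Integrating over the shift gives $p_j'/p_j=e^{(hg_{kj}+o(1))/c}$ for $j\ne1$, and hence
$$z_1=o(1/c),\qquad z_j=\log\sum_lq_le^{hg_{kl}/c}-\frac{hg_{kj}}c+o(1/c).$$
Here replacing $\tilde q$ by $q$ costs $o(1/c)$, because each exponential is $1+O(1/c)$. In particular, all $z_j$ are $O(1/c)$.

Finally, $\mathrm{KL}(\pi\|\pi')=\sum_j\pi_j(z_j-1+e^{-z_j})$. For $z=O(1/c)$, the function $z-1+e^{-z}$ is $O(c^{-2})$ and its derivative is $O(1/c)$. Substituting the leading terms of $\pi_j$ and $z_j$ therefore costs $o(c^{-2})$, and gives (5). The increments of $\Lambda_T$ have conditional variance $O(c_t^{-2})$, so the last claim follows from the martingale strong law. ∎

We also need the motion of $C_j$. It is smooth and homogeneous of degree one in $(m_1,S_1,m_j,S_j)$. Along the trajectory its gradient therefore converges and its Hessian is $O(1/t)$. Differentiating the minimum that defines it, we find that a pull of arm $k$ with reward $r$ changes $C_j$ by
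$$D_j=\tfrac12g_{kj}^2-g_{kj}(r-\mu_k)+o(1),\tag{6}$$
uniformly in $r\in[0,1]$. Put $d_j=x_j^2/2$. Lemma 5 and (2) give
$$\mathbb E[D_j\mid\mathcal F_t]=\Gamma+(1-\beta)d_j(q_j-q_j^*)+o(1).\tag{7}$$

### C.2 Proof of Theorem 4

**Lemma 6.** There is $\kappa>0$, depending only on $\beta$ and the means, such that almost surely the rounds with $\min_jq_{j,t}\ge\kappa$ have lower density at least $\kappa$. If $c_t\to\infty$, then $\frac1T\sum_{t\le T}|q_t-q^*|\to0$ almost surely.

*Proof.* On $\mathbb R^{N-1}$ modulo constant vectors, use the Euclidean norm
$$\|\xi\|^2=\min_a\sum_j\frac{(\xi_j-a)^2}{d_j}.$$
Its inner product is $\langle\xi,\xi'\rangle=\sum_j(\xi_j-\bar\xi)\xi'_j/d_j$, where $\bar\xi$ is the minimizing $a$. Define
$$\xi_j=C_j+c\log q_j^*,\qquad\zeta=\xi/c,\qquad R=\sqrt{c^2+\|\xi\|^2}.$$
Then $q_j\propto q_j^*e^{-\zeta_j}$. The function
$$G(\zeta)=\log\sum_jq_j^*e^{-\zeta_j}+\sum_jq_j^*\zeta_j$$
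is convex and nonnegative, vanishes only on constant vectors, and has gradient $q^*-q$. By convexity, $\sum_j\zeta_j(q_j-q_j^*)\le-G(\zeta)$. With (7), this gives
$$\langle\xi,\mathbb E[D\mid\mathcal F_t]\rangle\le-(1-\beta)\,c\,G(\zeta)+o(1)\|\xi\|.$$

Admissibility gives $0\le c_{t+1}-c_t\le c_t/t\to0$. By (6), eventually $|D_j|\le2$. So $R$ has eventually bounded increments. The inequality $R_{t+1}-R_t\le(R_{t+1}^2-R_t^2)/(2R_t)$ now yields
$$\mathbb E[R_{t+1}-R_t\mid\mathcal F_t]\le\frac{-(1-\beta)G(\zeta_t)+A/c_t}{\sqrt{1+\|\zeta_t\|^2}}+o(1),\qquad A=\sum_j\frac2{d_j}.$$

For $\nu>0$ and $\|\zeta\|\ge\nu$, convexity gives $G(\zeta)\ge(\|\zeta\|/\nu)\min_{\|\zeta'\|=\nu}G(\zeta')$. On this region, $(1-\beta)G(\zeta)/\sqrt{1+\|\zeta\|^2}$ is therefore at least some $\kappa_\nu>0$. Since $R\ge0$, the martingale strong law gives
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\left[\kappa_\nu\mathbf 1\{\|\zeta_t\|\ge\nu\}-\frac A{c_t\sqrt{1+\|\zeta_t\|^2}}\right]\le0.$$

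If $c_t\to\infty$, the rounds with $\|\zeta_t\|\ge\nu$ have density zero for every $\nu$. This proves the second claim.

For the first claim, take $\nu=1$ and $B=\max\{1,2A/\kappa_1\}$. The summand is at least $\kappa_1/2$ when $\|\zeta_t\|\ge B$, and is always at least $-A$. So the rounds with $\|\zeta_t\|<B$ have lower density at least $\kappa_1/(\kappa_1+2A)$. In these rounds every $q_j$ is bounded below by a constant. None of the constants depends on the schedule. ∎

By Taylor's theorem, the bracket in (5) equals $\frac{h^2}{2c^2}\operatorname{Var}_{j\sim q'}(g_{kj})$, where $q'_j\propto q_je^{ug_{kj}}$ for some $|u|\le1/c$. The values $g_{kj}$ lie in an interval of length at most 1. So this variance is at most $1/4$, and $q'_j/q_j\in[e^{-1/c},e^{1/c}]$. The variance is also at least $\min_j(q'_j/q_j^*)\operatorname{Var}_{j\sim q^*}(g_{kj})$.

By Lemma 6, the averages of $c_t^2\,\mathrm{KL}(\pi_t\|\pi'_t)$ over $t\le T$ therefore have lower limit at least $\kappa h^2v_k$, for a smaller $\kappa$, and upper limit at most $h^2/8$. If $c_t\to\infty$, they converge to $h^2v_k/2$.

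The weights $c_t^{-2}$ are nonincreasing and have a divergent sum. Summation by parts transfers all three statements to $V_T^{-1}\sum_{t\le T}\mathrm{KL}(\pi_t\|\pi_t')$, and Lemma 5 transfers them to $\Lambda_T/V_T$. ∎

### C.3 Proof of Theorem 2

The claim about $\alpha_T$ is part of Theorem 6. Here $c=1$. Let $F=-\log\sum_{j\ne1}e^{-C_j}$, so that $F_t/t\to\Gamma$. Its increment is
$$-\log\sum_jq_je^{-D_j}\ge\sum_jq_j(1-e^{-D_j}).$$
Given that arm $k$ is pulled, (6) and Hoeffding's lemma show that $\mathbb Ee^{-D_j}\le e^{-3g_{kj}^2/8}+o(1)$. Every term thus has nonnegative expectation up to $o(1)$.

Keep only the terms with $j=k$, and use $1-e^{-3x^2/8}\ge0.31x^2$ on $[0,1]$. The expected increment is then at least $0.31(1-\beta)\sum_kq_k^2x_k^2-o(1)$. By the martingale strong law,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}(1-\beta)\sum_{k\ne1}q_{k,t}^2x_k^2\le\frac\Gamma{0.31}.\tag{8}$$

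For $k\ne1$, put $u=h_kx_k\in[-1,1]$ and $a=q_k(e^u-1)$. The bracket in (5) is
$$\log(1+a)-q_ku=q_k(e^u-1-u)-\big(a-\log(1+a)\big).$$
Moreover,
$$0\le a-\log(1+a)\le\frac{a^2}{2\min\{1,1+a\}}\le\frac32q_k^2x_k^2.$$
For $u\ge0$ the last step uses $e^u-1\le(e-1)u$. For $u<0$ it uses $|e^u-1|\le|u|$ and $1+a\ge1/e$.

The time average of $(1-\beta)q_{k,t}$ tends to $w_k$, by Lemma 5 and Theorem 6. So the main term contributes $\rho_k$ to $\Lambda_{k,T}/T$. By (8), the errors summed over all arms are at most $1.5\,\Gamma/0.31<5\Gamma$ in the limit. ∎

### C.4 Proofs of Theorems 5 and 1

**Upper bound.** Let $E$ be the set of outputs in which $n_{k,t}\ge\lceil c_t\rceil$ for all arms and all rounds $t\ge t_0$. By Lemma 3 with $A=3$, we can choose $t_0$ so that $P(E^c)\le\delta/2$ for every table and every horizon.

Consider the algorithm with $b_t$ replaced by $\max\{b_t,\lceil c_t\rceil\}$ for $t\ge t_0$, and denote its output laws by $\tilde P,\tilde P'$. By Theorem 3 it is $\eta$-GDP with $\eta^2=37(t_0+V_T)$. The two algorithms give the same probability to each output in $E$. With $\varepsilon=\eta^2/2+\eta\sqrt{2\log(2/\delta)}$, Lemma 1 gives
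$$P(B)\le\tilde P(B\cap E)+\delta/2\le e^\varepsilon\tilde P'(B\cap E)+\delta\le e^\varepsilon P'(B)+\delta.$$
This $\varepsilon$ is bounded if $V_T$ is bounded, and equals $(37/2+o(1))V_T$ otherwise.

**Lower bound.** Suppose $V_T\to\infty$. Let every row of the table be $(1,\frac12,0,\dots,0)$. This is a stochastic instance with $v_k>0$ for all $k$. Obtain a neighbor by changing the first row to $(\frac12,0,\frac12,\dots,\frac12)$.

Whichever arm is pulled first, its first reward moves by $|h|=1/2$. The log-likelihood ratio of the output is the realized loss of that reward. By Theorem 4, there is $\kappa=\kappa(N,\beta)>0$ such that $B=\{\Lambda_T\ge\kappa V_T\}$ has $P(B)\to1$. On the other hand, $P'(B)\le e^{-\kappa V_T}$. Hence
$$\varepsilon_T(\delta)\ge\kappa V_T+\log(1-\delta-o(1)).$$
This proves Theorem 5. With Theorem 3, it also proves the first two claims of Theorem 1.

**Two arms.** For $N=2$ the leader determines the challenger, so line 3 costs nothing. Each arm is pulled with probability at least $\beta'=\min\{\beta,1-\beta\}$ in every round. Repeat the upper-bound argument with $\lfloor\beta't/2\rfloor$ in place of $\lceil c_t\rceil$, and with Azuma's inequality in place of Lemma 3. Composing only the Gaussian mechanisms of line 2 gives $\eta^2\le t_0+\sum_{t\le T}2/(\beta't)$. Hence $\varepsilon_T(\delta)=O(\log T)$. ∎

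## D Resampling into a General Set

With two arms, the challenger loop accepts on a half-space. With more arms, it accepts on a nonconvex set. The following proposition shows that the same distinction governs resampling in general, when the sums are unrestricted. It is not used in the proofs above.

**Proposition 1.** Let $B\subseteq\mathbb R^N$ be nonempty and equal to the closure of its interior. For $S\in\mathbb R^N$, let $Q_S$ be $\mathcal N(S/m,(c/m)\mathrm{Id})$ conditioned on $B$. Let $\eta$ be the least GDP parameter of $S\mapsto Q_S$ with respect to changing one coordinate by at most 1.

1. If $B$ is convex, then $\eta\le1/\sqrt{cm}$.
2. If $B$ is not convex, there is $d>0$, depending only on $B$, such that $\eta^2\ge\log(1+d^2/(Nc^2))$ for every $m$.

*Proof.* Part 1 follows from a theorem of [GLL22]. It states that if $H,H'$ are $a$-strongly convex on a convex set and $H-H'$ is $L$-Lipschitz, then the laws on that set proportional to $e^{-H}$ and $e^{-H'}$ satisfy $(L/\sqrt a)$-GDP. Here $a=m/c$ and $L=1/c$.

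For part 2, since $B$ is closed and not convex, some interior point $z$ of its convex hull lies at distance $d>0$ from $B$. The laws $Q_S$ form a regular exponential family with support $B$. The means of such a family fill the interior of the convex hull of its support [B78, Chapter 9]. So we may choose $S$ such that $Q_S$ has mean $z$.

Under $Q_S$ the coordinate variances sum to at least $d^2$, so some coordinate $k$ has variance at least $d^2/N$. Let $\theta,\theta'$ be independent draws from $Q_S$. The Rényi divergence of order 2 of $Q_S$ from $Q_{S-e_k}$ is
$$\log\big(\mathbb Ee^{\theta_k/c}\,\mathbb Ee^{-\theta_k/c}\big)=\log\mathbb E\cosh\frac{\theta_k-\theta_k'}c\ge\log\Big(1+\frac{d^2}{Nc^2}\Big).$$
By Lemma 1, this divergence is at most $\eta^2$. ∎
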